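# Pseudo-variance quasi-likelihood inference without stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armillotta and Gorgi (2024) prove asymptotic normality of pseudo-variance quasi-maximum likelihood estimators of a conditional mean. They assume a stationary ergodic process, a unique interior pseudo-true variance parameter and a central limit theorem for the score. We construct a one-step correction that needs none of these assumptions. It is root-$T$ consistent, and its studentized version is asymptotically standard normal, uniformly over classes defined by smoothness, moment and non-degeneracy bounds. The conditional variance is unknown and may break, drift or react to past shocks, and neither the Hessian nor the variance of the score has to converge. In the stationary case with a unique pseudo-true variance, the corrected and original estimators are first-order equivalent, so no efficiency is lost. Without the correction, the coverage of the usual confidence interval can be arbitrarily close to zero. We verify the assumptions for integer-valued autoregressions with $2+\delta$ moments and for double-bounded autoregressions.

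*Keywords:* Integer-valued autoregressions, non-stationary volatility, quasi-maximum likelihood, uniform inference.
*JEL codes:* C12, C13, C22.

## 1 Introduction

Autoregressions for counts, durations and proportions are often specified only through their conditional mean. Quasi-likelihood methods suit such models, because their consistency does not depend on the rest of the conditional distribution (Wedderburn, 1974; Gourieroux et al., 1984). Their precision depends on how the observations are weighted. Aknouche and Francq (2023) obtain weights from a first-stage fit of a variance model. Armillotta and Gorgi (2024), henceforth AG, fit the mean jointly with a possibly misspecified *pseudo-variance*, which gives the pseudo-variance quasi-maximum likelihood estimator (PVQMLE).

Theorem 1 of AG shows that the PVQMLE of the mean parameter is asymptotically normal. Several of its hypotheses still restrict the true variance. In AG's numbering, the process must be stationary and ergodic (A1). The pseudo-true variance parameter must be unique (A6), non-degenerate (A9) and interior (A10). The full score, which is not a martingale difference, must obey a central limit theorem (A11). Debaly and Zotsa-Ngoufack (2026) give quantitative Gaussian approximations for quasi-likelihood estimators, again under stationarity and weak dependence.

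Unstable information has been studied mostly for adaptively collected data. One line of work treats linear models with constant error variance, and obtains normality at the cost of wider confidence sets than least squares gives (Deshpande et al., 2018; Khamaru et al., 2021; Ying et al., 2023). A second line stabilizes the score through known sampling probabilities or consistent estimates of its conditional variance (Hadad et al., 2021; Bibaut et al., 2021; Zhang et al., 2021; Leiner et al., 2025); see also Leiner et al. (2026). Here the mean may be non-linear, there are no sampling probabilities, and the conditional variance need not be estimable. Saco (2026) studies studentization by realized quadratic variation in adaptive experiments. We show that in our class studentization alone does not suffice.

In this paper we introduce a *stabilized* PVQMLE. Theorem 1 gives root-$T$ consistency and a standard normal pivot for any linear function of the parameter. It holds uniformly, and without A1, A6, A10, A11 or the variance part of A9. Theorem 4 shows that in the stationary setting the new estimator differs from the PVQMLE by $o_p(T^{-1/2})$, so that it has exactly AG's asymptotic covariance. Both theorems also cover the restricted PVQMLE when the variance is correctly specified. Two counterexamples show that A1 and A6 cannot simply be dropped for the uncorrected estimator. We know of no earlier procedure that combines this validity, under an unknown and unstable variance and Hessian, with no loss of efficiency under stationarity.

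The construction uses two recursions. The first adapts the implicit update of Deshpande et al. (2018). We add a gate that keeps the weights bounded while the Jacobian remains proportional to the identity. The second is a matrix form of the stick-breaking weights of Hadad et al. (2021), driven by realized squared scores in place of known variance proxies. A related telescoping identity appears in Ying et al. (2023). The idea of obtaining normality by fixing the accumulated information goes back to Lai and Siegmund (1983).

Section 2 defines the estimator and Section 3 gives its asymptotic theory. Section 4 compares it with the PVQMLE, Section 5 treats tests, and Section 6 concludes. Proofs are in Appendix A.

## 2 Specification and estimation

### 2.1 Stabilized PVQML estimators

Let $\{Y_t\}$ be adapted to a filtration $\{\mathcal F_t\}$, which may contain covariates and latent variables. Suppose that
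$$
\mathrm E(Y_t\mid\mathcal F_{t-1})=\lambda_t(\psi_0),\qquad \psi_0\in\Psi. \tag{1}
$$
Write $e_t=Y_t-\lambda_t(\psi_0)$ and $\nu_t=\mathrm E(e_t^2\mid\mathcal F_{t-1})<\infty$. The pseudo-variance is $\nu_t^*(\gamma)>0$, with $\gamma\in\Gamma$. The functions $\lambda_t(\cdot)$ and $\nu_t^*(\cdot)$ are $\mathcal F_{t-1}$-measurable, and the Gaussian quasi-likelihood contribution is
$$
l_t=-\frac12\log\nu_t^*(\gamma)-\frac{\{Y_t-\lambda_t(\psi)\}^2}{2\nu_t^*(\gamma)}.
$$

We write the free parameters as $\theta=(\phi,\xi)\in\Theta=\Phi\times\Xi$, where $\phi\in\mathbb R^p$ has a true value $\phi_0$ and $\xi$ need not have one. There are two cases.

- **Case U (unrestricted).** Here $\phi=\psi$ and $\xi=\gamma$. No relation between $\nu_t^*$ and $\nu_t$ is assumed.
- **Case R (restricted).** Here $\gamma=(g(\psi),\gamma_2)$ for a known $g$, $\phi=(\psi,\gamma_2)$, and $\Xi$ is a single point. The pseudo-variance at $\phi_0$ equals $\nu_t$.

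Define
$$
s_t=\frac{\partial l_t}{\partial\phi},\qquad \dot s_t=\frac{\partial s_t}{\partial\phi'},\qquad
h_t=\frac1{\nu_t^*}\frac{\partial\lambda_t}{\partial\phi}\frac{\partial\lambda_t}{\partial\phi'}+\frac1{2\nu_t^{*2}}\frac{\partial\nu_t^*}{\partial\phi}\frac{\partial\nu_t^*}{\partial\phi'}.
$$
The matrix $h_t$ is positive semi-definite and $\mathcal F_{t-1}$-measurable. In both cases, differentiation gives, for every $\xi$,
$$
\mathrm E\{s_t(\phi_0,\xi)\mid\mathcal F_{t-1}\}=0,\qquad \mathrm E\{\dot s_t(\phi_0,\xi)\mid\mathcal F_{t-1}\}=-h_t(\phi_0,\xi). \tag{2}
$$

A tilde marks the observable version of a quantity, in which pre-sample values are replaced by fixed starting values. The PVQMLE from $m$ observations is any measurable maximizer of $\sum_{t\le m}\tilde l_t(\theta)$ over $\Theta$. Choose integers $n=n_T$ such that
$$
n/T\to0,\qquad n/\log T\to\infty .
$$
Let $\hat\theta=(\hat\phi,\hat\xi)$ and $\bar\theta=(\bar\phi,\bar\xi)$ be the PVQMLEs from the first $T$ and the first $n$ observations.

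The target is $\eta_0=C\phi_0$, where $C$ is a given $q\times p$ matrix of rank $q$. Take $C=I_p$ for the whole parameter, and one row of $I_p$ for a single coefficient. Set
$$
\bar H=\frac1n\sum_{t\le n}\tilde h_t(\bar\theta),\qquad \bar V=\frac1n\sum_{t\le n}\tilde s_t(\bar\theta)\tilde s_t(\bar\theta)',\qquad \Omega=C\bar H^{-1}\bar V\bar H^{-1}C',
$$
$$
D=\Omega^{-1/2}C\bar H^{-1/2},\qquad \bar h_t=\bar H^{-1/2}\tilde h_t(\bar\theta)\bar H^{-1/2},\qquad \tau_t=T+n+1-t.
$$
Square roots are symmetric, $\|\cdot\|$ is the Euclidean or operator norm, and sums without limits run over $n<t\le T$. If $\bar H$ or $\Omega$ is singular, the estimator may be defined arbitrarily.

The first recursion starts from $G_n=I_p$:
$$
r_t=\mathbb 1\{\|G_{t-1}\|\le2\},\qquad G_t=(G_{t-1}+r_tI_p/n)(I_p+\bar h_t/n)^{-1}. \tag{3}
$$
Put $u_t(\phi)=DG_t\bar H^{-1/2}\tilde s_t(\phi,\bar\xi)$ and $\bar u_t=u_t(\bar\phi)$. The second recursion starts from $R_n=I_q$:
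$$
A_t=(R_{t-1}/\tau_t)^{1/2},\qquad R_t=R_{t-1}-\frac{A_t\bar u_t\bar u_t'A_t}{\max(1,\|\bar u_t\|^2/\tau_t)}. \tag{4}
$$
The denominator ensures that $0\preceq R_t\preceq R_{t-1}$. The matrix $J=\sum r_tA_t$ is symmetric, and it is positive definite because its first term is $T^{-1/2}I_q$. The **stabilized PVQMLE** and its covariance estimator are
$$
\check\eta=C\hat\phi+\Omega^{1/2}J^{-1}\sum A_tu_t(\hat\phi),\qquad \check\Sigma=T\,\Omega^{1/2}J^{-2}\Omega^{1/2}. \tag{5}
$$

Both $G_t$ and $A_t$ are $\mathcal F_{t-1}$-measurable. Recursion (3) makes $G_t\bar h_t-r_tI_p$ a telescoping sequence, however the Hessian moves. In (4), $R_t$ is the unspent part of a variance budget, which is spread over the remaining dates. Computing (5) takes two PVQMLEs and one pass through the data.

### 2.2 Examples

**Example 1 (INAR models).** Let $Y_t=a\circ Y_{t-1}+\varepsilon_t$, where $a\circ Y_{t-1}$ is a sum of $Y_{t-1}$ counting variables with mean $a$, and $\varepsilon_t$ has mean $\omega_1$. We take
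$$
\lambda_t=\omega_1+aY_{t-1},\qquad \nu_t^*=\omega_2+bY_{t-1}. \tag{6}
$$
Equation (1) remains true if the thinning and innovation laws change with time and with the history of the process, provided that their means stay fixed.

**Example 2 (double-bounded autoregressions).** For $Y_t\in[0,1]$, $t\in\mathbb Z$, AG use
$$
\lambda_t=\omega_1+\alpha_1Y_{t-1}+\beta_1\lambda_{t-1},\qquad \nu_t^*=\frac{\mu_t(1-\mu_t)}{1+\zeta},\qquad \mu_t=\omega_2+\alpha_2Y_{t-1}+\beta_2\mu_{t-1}. \tag{7}
$$
This mean depends on the infinite past and is non-linear in its parameters.

## 3 Asymptotic theory

Let $\mathcal P$ be a class of laws satisfying Case U or Case R, with $\phi_0$ depending on $P\in\mathcal P$. A statement holds *uniformly* if it holds along every sequence $P_T\in\mathcal P$. We assume the following.

**B1** The set $\Phi$ is compact and convex with non-empty interior, and $\Xi$ is a compact subset of a Euclidean space. The functions $\lambda_t,\nu_t^*,\tilde\lambda_t,\tilde\nu_t^*$ and their first two derivatives in $\phi$ are continuous on $\Theta$.

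**B2** There are $\delta>0$ and adapted variables $W_t\ge1$, with $\sup_{P,t}\mathrm EW_t^{2+\delta}<\infty$, such that $s_t$ and $h_t$ are bounded by $W_t$ and are $W_t$-Lipschitz on $\Theta$. Moreover, $\sup_{P,t}\mathrm Ew_t(\epsilon)\to0$ as $\epsilon\to0$, where $w_t(\epsilon)=\sup_{\|\theta_1-\theta_2\|\le\epsilon}\|\dot s_t(\theta_1)-\dot s_t(\theta_2)\|$.

**B3** For some $\kappa\in(1/2,1)$ and some $K$ that is bounded in probability uniformly over $\mathcal P$,
$$\sup_\Theta\big(\|\tilde s_t-s_t\|+\|\tilde h_t-h_t\|\big)\le KW_tt^{-\kappa},\qquad t\ge1.$$

**B4** Let $d_t(\theta)=\mathrm E\{l_t(\phi_0,\xi)-l_t(\phi,\xi)\mid\mathcal F_{t-1}\}$. For each $\epsilon>0$ there is $c_\epsilon>0$ such that
$$
\lim_{m\to\infty}\inf_PP\Big(\inf_{\theta:\|\phi-\phi_0\|\ge\epsilon}\frac1m\sum_{t\le m}d_t(\theta)\ge c_\epsilon\Big)=1.
$$

**B5** There is $c>0$ such that, with $h_t$ and $s_t$ evaluated at $(\phi_0,\xi)$,
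$$
\lim_{m\to\infty}\inf_P\inf_{j\ge0}P\Big(\frac1m\sum_{t=j+1}^{j+m}h_t\succeq cI_p\ \text{ and }\ \frac1m\sum_{t=j+1}^{j+m}s_ts_t'\succeq cI_p\ \text{ for all }\xi\Big)=1.
$$

Assumption B3 controls the starting values, as A5 and A7 do in AG. Assumptions B4 and B5 are only lower bounds: no average has to converge, and the estimator does not use the constants. In Case U, $d_t=\{\lambda_t(\psi)-\lambda_t(\psi_0)\}^2/\{2\nu_t^*(\gamma)\}$.

For a single stationary ergodic law, the last part of B2 follows by dominated convergence. The uniform ergodic theorem then reduces B4 to $\mathrm Ed_t(\theta)>0$ for $\phi\ne\phi_0$, and B5 to positive definiteness of
$$
H(\xi)=\mathrm Eh_t(\phi_0,\xi),\qquad V(\xi)=\mathrm E\{s_t(\phi_0,\xi)s_t(\phi_0,\xi)'\}.
$$
In Case U the null spaces of these matrices do not depend on $\xi$. Hence B4 and B5 follow from AG's identification condition A3 and the mean block of A9.

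Assumption B2 replaces AG's moment condition A8, which includes an eighth moment of the standardized error. The two are not nested in general, because B2 takes a supremum over $\Theta$. Section 3.1 compares them for INAR models.

**Theorem 1.** *Under B1–B5, uniformly over $\mathcal P$,*
$$
Z_T:=J\,\Omega^{-1/2}(\check\eta-\eta_0)\xrightarrow{d}N(0,I_q),\qquad \|\check\Sigma\|+\|\check\Sigma^{-1}\|=O_p(1).
$$
*In particular, $\sqrt T(\check\eta-\eta_0)=O_p(1)$. If $q=1$, then $Z_T=\sqrt T(\check\eta-\eta_0)/\check\Sigma^{1/2}$.*

The true parameter may lie on the boundary of $\Phi$. The quantities $\hat\xi$ and $\check\Sigma$ need not converge.

### 3.1 Integer-valued autoregressive models

Consider Case U for (6), with $Y_0$ observed. Let $\Psi=[0,\bar\omega]\times[0,\bar a]$ with $\bar\omega>0$ and $0<\bar a<1$, and let $\Gamma\subset(0,\infty)^2$ be compact.

**Theorem 2.** *Fix $\delta,\underline\nu,M>0$. Assumptions B1–B5 hold for the class of all non-negative processes that satisfy (1) and*
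$$
\nu_t\ge\underline\nu,\qquad \mathrm E(|e_t|^{2+\delta}\mid\mathcal F_{t-1})\le M(1+Y_{t-1})^{1+\delta/2},\qquad \mathrm EY_0^{2+\delta}\le M.
$$

By Rosenthal's inequality, the middle condition holds if, given the past, the counting variables and the innovation are independent with bounded moments of order $2+\delta$. Their laws may otherwise depend on the past in any way that keeps $\nu_t\ge\underline\nu$. For comparison, Theorem 4 of AG assumes time-invariant equidispersed laws, an interior parameter and $\mathrm EY_t^8<\infty$.

### 3.2 Double-bounded autoregressive models

Consider Case U for (7), with starting values in $[0,1]$. Let $\Psi$ and $\Gamma$ be compact convex sets with non-empty interior on which $\omega_i,\alpha_i,\zeta>0$, $\beta_i\ge0$ and $\omega_i+\alpha_i+\beta_i<1$.

**Theorem 3.** *Fix $\underline\nu>0$. Assumptions B1–B5 hold for the class of all $[0,1]$-valued processes that satisfy (1) and $\nu_t\ge\underline\nu$.*

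The corresponding Theorem 6 of AG assumes a stationary process with a conditional beta distribution.

## 4 Efficiency of the stabilized PVQMLE

### 4.1 Comparison with the PVQMLE under stationarity

We now fix one law that satisfies A1. That is, $\{Y_t\}_{t\in\mathbb Z}$ is strictly stationary and ergodic, $\mathcal F_t$ is its natural filtration, and $\lambda_t,\nu_t^*$ are fixed functions of its past. In Case U, let $\Gamma^*$ be the set of maximizers of $\mathrm El_t(\psi_0,\gamma)$.

**B6** We have $\mathrm E\sup_\Theta|l_t|<\infty$ and $\sup_\Theta|T^{-1}\sum_{t\le T}(\tilde l_t-l_t)|\to0$ a.s. All $\gamma\in\Gamma^*$ give the same variable $\nu_t^*(\gamma)$ a.s.

The first two requirements follow from A2 and Lemma 1 of AG. The third is weaker than A6.

**Theorem 4.** *Assume A1 and B1–B5, and in Case U also B6. Let $\Sigma=H^{-1}VH^{-1}$, evaluated in Case U at any point of $\Gamma^*$. Then*
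$$
\sqrt T(\check\eta-\eta_0)\xrightarrow{d}N(0,C\Sigma C'),\qquad \check\Sigma\xrightarrow{p}C\Sigma C'.
$$
*If $\phi_0$ is interior to $\Phi$, then also*
$$
\sqrt T(\check\eta-C\hat\phi)\xrightarrow{p}0,\qquad \sqrt T(\hat\phi-\phi_0)\xrightarrow{d}N(0,\Sigma).
$$

When $C\phi=\psi$, the matrix $C\Sigma C'$ is $\Sigma_\psi$ of AG's Theorem 1 in Case U, and $\Sigma_R$ of their Theorem 2 in Case R. Their efficiency comparisons therefore carry over to $\check\eta$.

The last limit shows that the unrestricted PVQMLE itself needs neither A11 nor the variance parts of A9 and A10. That part of the theorem follows the known principle that an orthogonal nuisance parameter only has to be estimated consistently (Andrews, 1994; Nishiyama, 2009).

### 4.2 Why a correction is needed

Take $\lambda_t=\psi\in[-1,1]$ and $\nu_t^*=\gamma\in[1,2]$. Let $\mathcal P_M$ be the class of martingale difference sequences with $1\le|Y_t|\le M$. It satisfies B1–B5 with $\psi_0=0$, so Theorem 1 applies. Let $\mathcal C_T$ be the usual interval of nominal level $1-\alpha$, based on the PVQMLE and its sandwich standard error.

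**Proposition 1.** *For all $\alpha,\epsilon\in(0,1)$ there is $M$ such that:*

*(a) $\liminf_TP(\psi_0\in\mathcal C_T)<\epsilon$ for some fixed $P\in\mathcal P_M$;*

*(b) $\liminf_TP_T(\psi_0\in\mathcal C_T)<\epsilon$ for some sequence of stationary ergodic laws $P_T\in\mathcal P_M$.*

Thus the usual interval is not uniformly valid even among bounded stationary ergodic processes. Without A6, AG's conclusion fails for a fixed finite Markov chain.

**Proposition 2.** *Let $Y_t$ be the stationary chain on $\{-1,0,1\}$ that moves from $0$ to each of $\pm1$ with probability $1/2$, and from either non-zero state to each of $\pm1$ with probability $1/8$. Let $Y_0$ be observed, and take $\lambda_t=\psi Y_{t-1}$ and $\nu_t^*=\omega(1+\rho Y_{t-1})$, with $|\psi|\le1$, $\omega\in[0.1,1]$ and $|\rho|\le1/2$. Then A1 and B1–B5 hold with $\psi_0=0$, the set $\Gamma^*$ has two points, and $\sqrt T\hat\psi$ converges to a law with strictly positive mean.*

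Case R assumes a correct variance because, without A11, a valid pseudo-true restriction does not ensure the root-$T$ rate. For instance, take $\lambda_t=\nu_t^*=\psi$ and $Y_t=1+\sigma_t\varepsilon_t$. Here $\varepsilon_t$ are iid signs, and $\sigma_t^2$ is an independent bounded stationary ergodic sequence with mean one. The restricted PVQMLE solves $\psi^2+\psi=T^{-1}\sum_{t\le T}Y_t^2$. It therefore inherits any slow convergence of the sample mean of $\sigma_t^2$.

## 5 Testing restrictions

For the hypothesis $C\phi_0=\eta$, define $\mathcal W_T(\eta)=T(\check\eta-\eta)'\check\Sigma^{-1}(\check\eta-\eta)$. Since $\mathcal W_T(\eta_0)=\|Z_T\|^2$, Theorem 1 gives the following.

**Corollary 1.** *Under B1–B5,*
$$
\sup_{P\in\mathcal P}\ \sup_{x\ge0}\big|P\{\mathcal W_T(\eta_0)\le x\}-\Pr(\chi^2_q\le x)\big|\to0 .
$$
*Moreover, $\mathcal W_T(\eta_T)\to\infty$ in probability whenever $\sqrt T\|\eta_T-\eta_0\|\to\infty$.*

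The associated confidence sets have asymptotically exact coverage and diameter of order $T^{-1/2}$, uniformly over $\mathcal P$. Case R with no restriction imposed has $\phi=(\psi,\gamma)$. When the variance is correctly specified and B1–B5 hold for this parameter, the corollary also tests linear restrictions between mean and variance, such as $b=a$ in (6).

## 6 Conclusions

A one-step correction extends Gaussian inference for the PVQMLE to processes whose variance and Hessian never settle, and it leaves the estimator unchanged to first order under stationarity. The results concern the root-$T$ regime, so they do not cover unit roots. Outside stationarity we establish the rate and asymptotically exact coverage, but not an optimal constant. Finite-sample performance and the best choice of $n$ are not studied here.

## Appendix A Proofs of results

Fix a sequence $P_T\in\mathcal P$. A positive variable is *of order one* if it and its reciprocal are $O_p(1)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius product and norm, and $\lesssim$ for inequality up to a constant. Lemmas 1–4 are in Section A.2. We also use two standard results.

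**(CLT)** If a martingale difference array satisfies $\sum X_t^2\to_p\sigma^2$, a constant, and $\mathrm E\max_tX_t^2\to0$, then $\sum X_t\to_dN(0,\sigma^2)$ (McLeish, 1974, Theorem 2.3). For $\sigma=0$, stop the sum when the sum of squares first exceeds $\epsilon$. The stopped sum has second moment at most $\epsilon+\mathrm E\max_tX_t^2$.

**(UET)** Averages of a stationary ergodic sequence of continuous functions on a compact set, with integrable supremum, converge to their mean in supremum norm, a.s. and in $L^1$ (Ranga Rao, 1962).

### A.1 Proofs

**Proof of Theorem 1.**

*Step 1: preliminary bounds.* By Lemma 2, $\Delta=\hat\phi-\phi_0=O_p(T^{-1/2})$ and $\bar\phi-\phi_0=O_p(n^{-1/2})$. By B2 and B3,
$$
\|\tilde s_t(\bar\theta)-s_t(\phi_0,\bar\xi)\|+\|\tilde h_t(\bar\theta)-h_t(\phi_0,\bar\xi)\|\le(2\|\bar\phi-\phi_0\|+Kt^{-\kappa})W_t. \tag{A.1}
$$
Hence $\bar H$ and $\bar V$ differ by $o_p(1)$ from the averages of $h_t$ and $s_ts_t'$ at $(\phi_0,\bar\xi)$ over $t\le n$. By B2 and B5, the eigenvalues of $\bar H$, $\bar V$, $\Omega$ and $DD'$ are of order one. For $t>n$, the right side of (A.1) is at most $\pi_TW_t$, with $\pi_T=O_p(n^{-1/2})$.

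Define
$$
x_t=\bar H^{-1/2}s_t(\phi_0,\bar\xi),\qquad v_t=DG_tx_t,\qquad b_T=3\|D\|\,\|\bar H^{-1/2}\|.
$$
The variable $b_T$ is $\mathcal F_n$-measurable and $O_p(1)$. Lemma 3(a) gives $\|v_t\|\le b_TW_t$, and $\|A_t\|\le\tau_t^{-1/2}$. Since $\tau_t$ runs through $n+1,\dots,T$,
$$
\mathrm E\max_t\frac{W_t^2}{\tau_t}\le\Big(\sum\frac{\mathrm EW_t^{2+\delta}}{\tau_t^{1+\delta/2}}\Big)^{2/(2+\delta)}=O(n^{-\delta/(2+\delta)}), \tag{A.2}
$$
$$
\sum\frac{\|\bar u_t-v_t\|^2}{\tau_t}\le b_T^2\pi_T^2\sum\frac{W_t^2}{\tau_t}=O_p\Big(\frac{\log T}n\Big)=o_p(1). \tag{A.3}
$$
Thus $\max_t\|\bar u_t\|^2/\tau_t=o_p(1)$. With probability tending to one, every denominator in (4) equals one, and then
$$
\sum_{n<j\le t}A_j\bar u_j\bar u_j'A_j=I_q-R_t\qquad\text{for all }t. \tag{A.4}
$$

*Step 2: the gate is open for a positive fraction of the time.* Let $\mathcal I\subset(n,T]$ be a deterministic interval whose length $|\mathcal I|$ is of order $T$. Put $c_1=c/\|\bar H\|$. We claim that, both for $M_t=\bar h_t$ and for $M_t=x_tx_t'$,
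$$
\sum_{\mathcal I}G_tM_tG_t'\succeq c_1\sum_{\mathcal I}G_tG_t'-o_p(T)I_p. \tag{A.5}
$$

By (A.1), replacing $\bar h_t$ by $\bar H^{-1/2}h_t(\phi_0,\bar\xi)\bar H^{-1/2}$ costs $o_p(T)$. By Lemma 4, so does freezing $G_t$ on blocks of length $\ell=\lfloor\sqrt n\rfloor$, on both sides of (A.5). On a complete block where the event in B5 holds, the sum of the $M_t$ is at least $c_1\ell I_p$. By B5 and Markov's inequality, the remaining blocks contain $o_p(T)$ dates. Their contribution is positive semi-definite on the left and $o_p(T)$ on the right. This proves (A.5).

Let $N_{\mathcal I}=\sum_{\mathcal I}r_t$. Lemma 3(b) with $\mathcal K=\{0\}$ gives
$$
\sum_{\mathcal I}\operatorname{tr}(G_t\bar h_tG_t')\le3pN_{\mathcal I}+8pn .
$$
Since $r_t=0$ implies $\|G_{t-1}\|>2$, we also have $\sum_{\mathcal I}\|G_t\|_F^2\ge4(|\mathcal I|-N_{\mathcal I}-1)$. Taking traces in (A.5) yields
$$
N_{\mathcal I}\ge c_2|\mathcal I|-o_p(T),\qquad c_2=\frac{4c_1}{4c_1+3p}. \tag{A.6}
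$$

*Step 3: the variance budget is exhausted.* Let $U_{\mathcal I}=|\mathcal I|^{-1}\sum_{\mathcal I}W_t^2$. For every unit vector $y$, Lemma 3(a) and the Cauchy–Schwarz inequality give
$$
N_{\mathcal I}-6n\le\sum_{\mathcal I}y'G_t\bar h_ty\le\Big(\sum_{\mathcal I}\|G_t'y\|^2\Big)^{1/2}\Big(\sum_{\mathcal I}\|\bar h_t\|^2\Big)^{1/2}.
$$
Here $\|\bar h_t\|\le(1+\pi_T)\|\bar H^{-1}\|W_t$. Together with (A.6), this bounds $\sum_{\mathcal I}G_tG_t'$ from below. Applying (A.5) with $M_t=x_tx_t'$, we obtain
$$
\lambda_{\min}\Big(\sum_{\mathcal I}v_tv_t'\Big)\ge\frac{c_3|\mathcal I|}{U_{\mathcal I}}-o_p(T),
$$
where $c_3$ is of order one and does not depend on $\mathcal I$.

Fix an integer $L$ and use the intervals $\mathcal I_j=\{t:2^{-j}T<\tau_t\le2^{1-j}T\}$, $1\le j\le L$. Then
$$
\lambda_{\min}\Big(\sum\frac{v_tv_t'}{\tau_t}\Big)\ge\frac{c_3}2\sum_{j\le L}\frac1{U_{\mathcal I_j}}-o_p(1)\ge\frac{c_3L}{2L^{-1}\sum_{j\le L}U_{\mathcal I_j}}-o_p(1).
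$$
The expectation of the last denominator is bounded uniformly in $L$. As $L$ is arbitrary, the left side tends to infinity in probability. By (A.3), the same holds with $\bar u_t$ in place of $v_t$. From (A.4) and $R_{t-1}\succeq R_T$,
$$
q\ge\sum\frac{\bar u_t'R_{t-1}\bar u_t}{\tau_t}\ge\operatorname{tr}(R_T)\,\lambda_{\min}\Big(\sum\frac{\bar u_t\bar u_t'}{\tau_t}\Big).
$$
Hence $R_T\to_p0$. By (A.3) and (A.4), $\sum A_tv_tv_t'A_t\to_pI_q$.

By (2), the vectors $\mathbb 1\{b_T\le\log n\}A_tv_t$ are martingale differences. By (A.2), the expectation of their largest squared norm tends to zero. The CLT and the Cramér–Wold device give
$$
\sum A_tv_t\xrightarrow{d}N(0,I_q). \tag{A.7}
$$

*Step 4: the size of $J$.* We have $\|J\|\le\sum\tau_t^{-1/2}\le2\sqrt T$. For a lower bound, take $\mathcal I=(n,n+\epsilon T]$ with $\epsilon<1/2$. When $\pi_T\le1$,
$$
\max_{t\in\mathcal I}\operatorname{tr}(I_q-R_t)\le\frac2T\sum_{\mathcal I}\|\bar u_t\|^2\le8\epsilon b_T^2U_{\mathcal I}.
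$$
For small $\epsilon$ and large $T$, the right side is at most $3/4$ with probability as close to one as desired. On that event $A_t\succeq I_q/(2\sqrt T)$ throughout $\mathcal I$, and (A.6) gives $\lambda_{\min}(J)\ge\{c_2\epsilon/2-o_p(1)\}\sqrt T$. Hence the eigenvalues of $J/\sqrt T$ are of order one, and so are those of $\check\Sigma$.

*Step 5: linearization.* Let $m_t=(\dot s_t+h_t)(\phi_0,\bar\xi)$. By Taylor's formula, B3 and (A.1),
$$
\tilde s_t(\hat\phi,\bar\xi)=s_t(\phi_0,\bar\xi)-\tilde h_t(\bar\theta)\Delta+m_t\Delta+\varrho_t,
$$
$$
\|\varrho_t\|\le KW_tt^{-\kappa}+\{w_t(\|\Delta\|)+\pi_TW_t\}\|\Delta\|.
$$
Multiply by $A_tDG_t\bar H^{-1/2}$, whose norm is at most $b_T\tau_t^{-1/2}$, and sum over $t$.

Since $\sum\tau_t^{-1/2}t^{-\kappa}=O(T^{1/2-\kappa})$ and $\sum\tau_t^{-1/2}\le2\sqrt T$, B2 shows that the terms $\varrho_t$ contribute $o_p(1)$. By (2), the weighted sum of the $m_t$, divided by $b_T$, is a martingale. Its second moment is $O(\log T)$ because $\|m_t\|\le2W_t$. So the terms $m_t\Delta$ also contribute $o_p(1)$. Finally, Lemma 3(c) and $D\bar H^{1/2}=\Omega^{-1/2}C$ give
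$$
\sum A_tDG_t\bar h_t\bar H^{1/2}\Delta=J\Omega^{-1/2}C\Delta+O_p(\sqrt{n/T}).
$$
Substitution in (5) yields
$$
Z_T=\sum A_tv_t+o_p(1). \tag{A.8}
$$
The theorem follows from (A.7) and Step 4. ∎

**Proof of Theorem 2.** Assumptions B1 and B3 are immediate. Writing $|\cdot|_*$ for the $L^{2+\delta}$ norm,
$$
|Y_t|_*\le\bar\omega+\bar a|Y_{t-1}|_*+M^{1/(2+\delta)}(1+|Y_{t-1}|_*)^{1/2}.
$$
As $\bar a<1$, these norms are bounded uniformly in $t$ and $P$. With $X_t=(1,Y_{t-1})'$ and $\gamma=(\omega_2,b)'$,
$$
s_t=(Y_t-\psi'X_t)X_t/(\gamma'X_t),\qquad h_t=-\dot s_t=X_tX_t'/(\gamma'X_t).
$$
So B2 holds with $W_t$ a multiple of $1+Y_t+Y_{t-1}$. Since $d_t=(\psi-\psi_0)'h_t(\psi-\psi_0)/2$, B4 follows from B5.

For B5, both $h_t$ and $s_ts_t'$ at $\psi_0$ dominate, for all $\gamma$, a fixed positive multiple of
$$
\Lambda_t=\min(1,e_t^2)X_tX_t'/\|X_t\|^2 .
$$
Put $y=2\bar\omega/(1-\bar a)+2$. On $\{Y_{t-1}\le y\}$, the matrix $\mathrm E(X_{t+1}X_{t+1}'\mid\mathcal F_{t-1})$ has bounded trace and determinant $\nu_t\ge\underline\nu$, so it is uniformly positive definite. By the conditional moment bound, this remains true after inserting $\mathbb 1\{Y_t\le y_1\}$ in the expectation, for a large constant $y_1$. On $\{Y_t\le y_1\}$, for a large constant $B\ge1$,
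$$
\mathrm E\{\min(1,e_{t+1}^2)\mid\mathcal F_t\}\ge B^{-2}\{\underline\nu-M(1+y_1)^{1+\delta/2}B^{-\delta}\}>0.
$$
Hence $\mathrm E(\Lambda_{t+1}\mid\mathcal F_{t-1})\succeq c'\mathbb 1\{Y_{t-1}\le y\}I_2$ for a constant $c'>0$.

Summing $Y_t=\omega_1+aY_{t-1}+e_t$ over a window of length $m\to\infty$ shows that the average of $Y_{t-1}$ is at most $\bar\omega/(1-\bar a)+o_p(1)$. So, with probability tending to one, at least half of the dates have $Y_{t-1}\le y$. The matrices $\Lambda_{t+1}-\mathrm E(\Lambda_{t+1}\mid\mathcal F_{t-1})$ are bounded, centred, and uncorrelated at lags of two or more, so their window average is $O_p(m^{-1/2})$. All these bounds are uniform in $P$ and in the position of the window, which proves B5. ∎

**Proof of Theorem 3.** Write $\psi=(\omega,\alpha,\beta)$, so that $\lambda_t(\psi)=\omega/(1-\beta)+\alpha\sum_{i\ge1}\beta^{i-1}Y_{t-i}$. The functions $\lambda_t$, $\nu_t^*$, $1/\nu_t^*$ and their derivatives up to order three are bounded by constants. The effect of the starting values decays geometrically. This gives B1–B3.

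Let $f_t$ be either $\lambda_t(\psi)-\lambda_t(\psi_0)$ or $y'\partial\lambda_t(\psi_0)/\partial\psi$, and write $f_t=k_0+\sum_{i\ge1}k_iY_{t-i}$. The vector $(k_0,k_1,k_2)$ is, respectively, an increment or a directional derivative of the map $\psi\mapsto(\omega/(1-\beta),\alpha,\alpha\beta)$. This map has a smooth inverse because $\alpha>0$. So the norm of $(k_0,k_1,k_2)$ is at least a positive constant times $\|\psi-\psi_0\|$ or $\|y\|$. For the same reason, $\sum_{i\ge1}|k_i|\lesssim|k_1|+|k_2|$, and therefore $k_0^2\lesssim f_t^2+k_1^2+k_2^2$.

Up to an $\mathcal F_{t-3}$-measurable term, $f_t=k_1e_{t-1}+(k_2+\alpha_0k_1)e_{t-2}$, where $\alpha_0$ is the true value of $\alpha$. Thus
$$
\mathrm E(f_t^2\mid\mathcal F_{t-3})\ge\underline\nu\{k_1^2+(k_2+\alpha_0k_1)^2\}.
$$
Combining these bounds,
$$
k_0^2+k_1^2+k_2^2\lesssim\mathrm E(f_t^2\mid\mathcal F_{t-3})\le\underline\nu^{-1}\mathrm E(e_t^2f_t^2\mid\mathcal F_{t-3}).
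$$
The deviations of $f_t^2$ and $e_t^2f_t^2$ from these conditional means are bounded and uncorrelated at lags of three or more. Their window averages therefore vanish in probability, uniformly in $P$ and in the window. Finite nets extend this to all $\psi$ and all unit $y$. Since $\nu_t^*$ is bounded, B4 and B5 follow. ∎

**Proof of Theorem 4.** We keep the notation of the proof of Theorem 1. By Step 1 there and the UET, $\bar H=H(\bar\xi)+o_p(1)$ and $\bar V=V(\bar\xi)+o_p(1)$. The functions $H$ and $V$ are continuous, and they are at least $cI_p$ by B5.

*Step 1: $G_t$ is close to $I_p$ on average.* Let $\mathcal K$ and $Q_t$ be as in Lemma 3(b). The matrix $G_t'Q_t$ is a bounded Lipschitz function of $G_t$, so Lemma 4 allows us to freeze it on blocks. By (A.1), stationarity and the $L^1$ form of the UET, the norms of the block sums of $\bar h_t-I_p$ add up to $o_p(T)$. Thus $\sum\langle Q_t,G_t(\bar h_t-I_p)\rangle=o_p(T)$, and Lemma 3(b) gives
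$$
\sum\langle Q_t,G_t-r_tI_p\rangle\le o_p(T). \tag{A.9}
$$

First take $\mathcal K=\{aI_p:0\le a\le1\}$. It contains $r_tI_p$, so by the projection inequality each term of (A.9) is at least $\|Q_t\|_F^2$. Since $r_t=0$ implies $\|Q_{t-1}\|_F>1$, we get $\sum(1-r_t)=o_p(T)$.

Next take $\mathcal K=\{I_p\}$. Each term of (A.9) is then at least $\|G_t-I_p\|_F^2-4p(1-r_t)$, so $\sum\|G_t-I_p\|_F^2=o_p(T)$. As $G_t$ is bounded and the $W_t^2$ are uniformly integrable,
$$
\sum W_t^2\|G_t-I_p\|=o_p(T). \tag{A.10}
$$

*Step 2: $A_t$ is close to $T^{-1/2}I_q$.* Note that $D\bar H^{-1/2}\bar V\bar H^{-1/2}D'=I_q$. By (A.1), (A.10) and the a.s. form of the UET,
$$
\max_t\Big\|\sum_{n<j\le t}(\bar u_j\bar u_j'-I_q)\Big\|=o_p(T).
$$
Fix $\epsilon\in(0,1)$, and call $t$ *early* if $\tau_t\ge\epsilon T$. On the early dates, $\sqrt TA_t$ has norm at most $\epsilon^{-1/2}$ and, by (A.13), total variation at most $(q+1)\epsilon^{-1/2}$. Summation by parts in (A.4) gives, uniformly over early $t$,
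$$
R_t=I_q-\sum_{n<j\le t}R_{j-1}/\tau_j+o_p(1).
$$
The sequence $(\tau_{t+1}/T)I_q$ solves this equation without the error term, and the sum of $1/\tau_j$ over early dates is at most $1/\epsilon$. By the discrete Gronwall inequality, $R_t-(\tau_{t+1}/T)I_q\to_p0$ uniformly over early dates. Hence $\sqrt TA_t\to_pI_q$ uniformly there. The other dates contribute at most $2\sqrt\epsilon$ to $J/\sqrt T$. Letting $\epsilon\to0$ gives $J/\sqrt T\to_pI_q$, and so $\check\Sigma=\Omega+o_p(1)$.

*Step 3: linear representation.* Consider the sum of squared norms of the increments $A_tv_t-T^{-1/2}Dx_t$. The early dates contribute $o_p(1)$, by Step 2 and (A.10). By (A.3), (A.4) and Step 2, the other dates contribute at most
$$
2q\epsilon+\frac{2b_T^2}T\sum_{\tau_t<\epsilon T}W_t^2+o_p(1).
$$
The last sum has expectation $O(\epsilon T)$. Since $\epsilon$ is arbitrary, the whole sum of squares is $o_p(1)$. The increments are bounded by $2b_TW_t\tau_t^{-1/2}$. Applying the CLT with $\sigma=0$ on $\{b_T\le\log n\}$ gives $\sum A_tv_t=T^{-1/2}\sum Dx_t+o_p(1)$.

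Put $S_T(\xi)=H(\xi)^{-1}T^{-1/2}\sum_{t\le T}s_t(\phi_0,\xi)$. By Lemma 1, $\sup_\xi\|S_T(\xi)\|=O_p(1)$, and the first $n$ terms contribute $O_p(\sqrt{n/T})$. From (A.8),
$$
\sqrt T(\check\eta-\eta_0)=CS_T(\bar\xi)+o_p(1). \tag{A.11}
$$
If $\phi_0$ is interior, the first-order condition in $\phi$, together with B3, (A.12) and the UET, gives
$$
\sqrt T(\hat\phi-\phi_0)=S_T(\hat\xi)+o_p(1).
$$

*Step 4: conclusion.* In Case R there is only one value of $\xi$. In Case U, B6 and the UET give uniform convergence of the sample criterion to $\mathrm El_t(\psi,\gamma)=\mathrm El_t(\psi_0,\gamma)-\mathrm Ed_t(\theta)$. Since $d_t\ge0$, every maximizer of this limit has $\gamma\in\Gamma^*$. So the distances from $\bar\xi$ and $\hat\xi$ to $\Gamma^*$ tend to zero.

By B6 and continuity, $S_T$ is a.s. constant on $\Gamma^*$, and $H$ and $V$ are constant there. Lemma 1 then shows that $S_T(\bar\xi)$ and $S_T(\hat\xi)$ both equal $S_T(\gamma^*)+o_p(1)$, for any fixed $\gamma^*\in\Gamma^*$. In both cases the CLT gives the limit $N(0,\Sigma)$, and $\Omega\to_pC\Sigma C'$. ∎

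**Proof of Proposition 1.** With probability tending to one, $\hat\psi$ is the sample mean and its sandwich variance is the sample variance. Let $z$ be the two-sided normal critical value. Choose an integer $L\ge2$ with $(1-\alpha)^L+1/L<\epsilon$, and let $B>1$.

Define a *cycle* of length $T=L^2m$ by $Y_t=\sigma_t\varepsilon_t$, where $\varepsilon_t$ are iid symmetric signs. The first $Lm$ dates form $L$ stages of length $m$. Let $N_k$ be $m^{-1/2}$ times the sum of the signs in stage $k$. Let $k^*$ be the first $k$ with $|N_k|>z$, or $L$ if there is none. Set $\sigma_t=B^k$ in each stage $k\le k^*$, and $\sigma_t=1$ at all other dates. Then $\sigma_t$ is predictable and bounded by $M=B^L$.

Suppose that a sample of size $T$ consists of the stages of one cycle and $T-Lm$ dates outside any stage. Write $\sigma_{(k)}$ for the scale in stage $k$. As $m\to\infty$, the $t$-ratio converges in distribution to
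$$
\frac{\sum_{k=1}^L\sigma_{(k)}N_k+(L^2-L)^{1/2}N_0}{\big(\sum_{k=1}^L\sigma_{(k)}^2+L^2-L\big)^{1/2}},
$$
where $N_0,\dots,N_L$ are now iid standard normal. As $B\to\infty$, this tends a.s. to $N_{k^*}$, and $\Pr(|N_{k^*}|\le z)=(1-\alpha)^L$. Fix $B$ so large that the limiting coverage is below $\epsilon-1/L$.

For (a), concatenate independent cycles of lengths $T_i$, with $T_1+\dots+T_{i-1}=o(\sqrt{T_i})$. At the end of cycle $i$, the earlier cycles are negligible.

For (b), concatenate iid cycles of length $T$ in both time directions, and shift the origin by an independent variable uniform on $\{0,\dots,T-1\}$. The resulting process is stationary and ergodic. With probability $1-1/L$, date 1 lies outside the stages, and the sample then has the form considered above. ∎

**Proof of Proposition 2.** The stationary probabilities are $(2/7,3/7,2/7)$. The conditional variance is $1$ after state $0$ and $1/4$ otherwise. All functions involved are smooth and bounded, and $\mathrm EY_{t-1}^2Y_t^2=1/7>0$, so A1 and B1–B5 hold.

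Let $L_T$ be the average quasi-likelihood and $L$ its expectation. With $x=1/(1-\rho^2)$,
$$
-2L(0,\omega,\rho)=\log\omega-\tfrac27\log x+\frac{3+x}{7\omega}.
$$
The minimum over $\omega$ is at $(3+x)/7$, and the resulting profile has derivative $(5x-6)/\{7x(3+x)\}$. So the maximizers of $L$ are $\theta_\pm=(0,3/5,\pm\rho_0)$, where $\rho_0=6^{-1/2}$.

Put $k=\operatorname{artanh}\rho_0-\rho_0/2>0$. Then
$$
l_t(\theta_+)-l_t(\theta_-)=2\rho_0Y_{t-1}(Y_t^2-\tfrac14)-kY_{t-1}.
$$
The three sequences
$$
Y_{t-1}Y_t,\qquad Y_{t-1}^2Y_t,\qquad 2\rho_0Y_{t-1}(Y_t^2-\tfrac14)-kY_t
$$
are martingale differences. Their sums, divided by $\sqrt T$, converge jointly to a centred normal vector $(N_1,N_2,N_3)$ with $\operatorname{Cov}(N_2,N_3)=-k/7$. Also, $N_3$ is the limit of $\sqrt T\{L_T(\theta_+)-L_T(\theta_-)\}$.

The function $L_T$ is linear in the empirical frequencies of the pairs $(Y_{t-1},Y_t)$, so $\sup_\Theta\|\nabla(L_T-L)\|=O_p(T^{-1/2})$. Let $\theta_*$ be the point of $\{\theta_+,\theta_-\}$ nearest to $\hat\theta$. Then $\hat\theta-\theta_*=o_p(1)$, and
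$$
0\le L_T(\hat\theta)-L_T(\theta_*)\le(L_T-L)(\hat\theta)-(L_T-L)(\theta_*)=o_p(T^{-1/2}).
$$
Hence $\hat\rho$ has the sign of $L_T(\theta_+)-L_T(\theta_-)$ with probability tending to one. The first-order condition in $\psi$ gives
$$
\sqrt T\hat\psi=\frac{T^{-1/2}\sum_{t\le T}(Y_{t-1}-\hat\rho Y_{t-1}^2)Y_t}{T^{-1}\sum_{t\le T}(Y_{t-1}^2-\hat\rho Y_{t-1})}\xrightarrow{d}\frac74\{N_1-\rho_0\operatorname{sgn}(N_3)N_2\}.
$$
The mean of this limit is positive because $\operatorname{Cov}(N_2,N_3)<0$. ∎

### A.2 Technical lemmas

The first lemma is a martingale version of a standard chaining bound; see Nishiyama (2000) for general results of this kind. The proof uses the exponential supermartingale of Bercu and Touati (2008).

**Lemma 1.** *Let $f_t(\theta)$ be martingale differences that are bounded by $B_t$ and $B_t$-Lipschitz on $\Theta$, with $\sup_{P,t}\mathrm EB_t^2<\infty$. Put $F_m=m^{-1/2}\sum_{t\le m}f_t$. Then $\sup_\Theta\|F_m\|=O_p(1)$. Moreover, $\sup_{\|\theta_1-\theta_2\|\le\epsilon_m}\|F_m(\theta_1)-F_m(\theta_2)\|=o_p(1)$ whenever $\epsilon_m\to0$.*

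*Proof.* It suffices to treat scalar $f_t$. For all real $x$, $e^{x-x^2/2}\le1+x+x^2/2$. Therefore, for square-integrable martingale differences $y_t$,
$$
\mathrm E\exp\Big[\sum_{t\le m}\big\{y_t-\tfrac12y_t^2-\tfrac12\mathrm E(y_t^2\mid\mathcal F_{t-1})\big\}\Big]\le1.
$$
Let $\mathcal E$ be the event $\sum_{t\le m}\{B_t^2+\mathrm E(B_t^2\mid\mathcal F_{t-1})\}\le Mm$. Its complement has probability $O(1/M)$. Taking $y_t$ proportional to $f_t(\theta_1)-f_t(\theta_2)$ and applying Chernoff's bound gives
$$
P\{\mathbb 1_{\mathcal E}|F_m(\theta_1)-F_m(\theta_2)|>x\}\le2\exp\{-x^2/(2M\|\theta_1-\theta_2\|^2)\}.
$$
Thus $\mathbb 1_{\mathcal E}F_m$ is a continuous sub-Gaussian process. By Dudley's inequality (van der Vaart and Wellner, 1996, Corollary 2.2.8), its expected modulus of continuity at scale $\epsilon$ is at most a constant times $\sqrt M\int_0^\epsilon\{\log(1+\mathcal N(x))\}^{1/2}dx$. Here $\mathcal N$ is the packing number of $\Theta$. The integral is finite and vanishes as $\epsilon\to0$. Since $\mathrm EF_m(\theta)^2$ is bounded and $M$ is arbitrary, both claims follow. ∎

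**Lemma 2.** *Under B1–B5, the PVQMLE $(\phi_m,\xi_m)$ from $m=m_T\to\infty$ observations satisfies $\Delta_m:=\phi_m-\phi_0=O_p(m^{-1/2})$.*

*Proof.* Compare the criterion at $(\phi_m,\xi_m)$ with its value at $(\phi_0,\xi_m)$. By B3 and the convexity of $\Phi$,
$$
0\le\Delta_m'\int_0^1\frac1m\sum_{t\le m}s_t(\phi_0+x\Delta_m,\xi_m)\,dx+\|\Delta_m\|O_p(m^{-\kappa}).
$$
Apply Lemma 1 to $s_t-\mathrm E(s_t\mid\mathcal F_{t-1})$, with $B_t=W_t+\mathrm E(W_t\mid\mathcal F_{t-1})$. The display then gives $m^{-1}\sum_{t\le m}d_t(\phi_m,\xi_m)\le O_p(m^{-1/2})$, so $\Delta_m=o_p(1)$ by B4.

For fixed $\xi$, the average of the martingale differences $(\dot s_t+h_t)(\phi_0,\xi)$ tends to zero in $L^2$. A finite net and B2 make the convergence in probability uniform in $\xi$. Hence, uniformly in $x\in[0,1]$,
$$
\frac1m\sum_{t\le m}s_t(\phi_0+x\Delta_m,\xi_m)=\frac1m\sum_{t\le m}s_t(\phi_0,\xi_m)-x\Big\{\frac1m\sum_{t\le m}h_t(\phi_0,\xi_m)+o_p(1)\Big\}\Delta_m. \tag{A.12}
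$$
Insert this in the first display. Lemma 1 and B5 give
$$
0\le\|\Delta_m\|O_p(m^{-1/2})-\{c/2+o_p(1)\}\|\Delta_m\|^2,
$$
which proves the claim. ∎

**Lemma 3.** *The following hold for every realization of (3) and (4).*

*(a) $\|G_t\|\le3$ and $G_t\bar h_t-r_tI_p=n(G_{t-1}-G_t)$.*

*(b) Let $\mathcal K$ be a non-empty closed convex set of matrices of operator norm at most one. Let $Q_t$ be $G_t$ minus its Frobenius projection on $\mathcal K$. For every interval $\mathcal I\subset(n,T]$,*
$$\sum_{\mathcal I}\langle Q_t,G_t\bar h_t-r_tI_p\rangle\le8pn.$$

*(c) $\big\|\sum A_tD(G_t\bar h_t-r_tI_p)\big\|\le3(q+3)\|D\|\sqrt n$.*

*Proof.* (a) The identity is a rearrangement of (3). Since $\|(I_p+\bar h_t/n)^{-1}\|\le1$, we have $\|G_t\|\le2+1/n$ if $r_t=1$, and $\|G_t\|\le\|G_{t-1}\|$ if $r_t=0$.

(b) Let $f$ be half the squared Frobenius distance to $\mathcal K$. It is convex, its gradient at $G_t$ is $Q_t$, and $0\le f(G_t)\le8p$. Thus $\langle Q_t,G_{t-1}-G_t\rangle\le f(G_{t-1})-f(G_t)$. Sum over $\mathcal I$ and use (a).

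(c) The square root is operator monotone, so $R_t^{1/2}$ decreases. Its total variation in operator norm is therefore at most $\operatorname{tr}I_q=q$. Moreover,
$$
A_{t+1}-A_t=(R_t^{1/2}-R_{t-1}^{1/2})\tau_{t+1}^{-1/2}+R_{t-1}^{1/2}(\tau_{t+1}^{-1/2}-\tau_t^{-1/2}).
$$
It follows that
$$
\sum_{n<t<j}\|A_{t+1}-A_t\|\le(q+1)\tau_j^{-1/2},\qquad n<j\le T. \tag{A.13}
$$
By (a) and summation by parts, the norm in (c) is at most
$$
3n\|D\|\Big(\|A_{n+1}\|+\|A_T\|+\sum_{n<t<T}\|A_{t+1}-A_t\|\Big).
$$
Since $\tau_t>n$, the bracket is at most $(q+3)n^{-1/2}$. ∎

**Lemma 4.** *Assume B1–B5. Divide $(n,T]$ into consecutive blocks of length $\ell=\lfloor\sqrt n\rfloor$, the last possibly shorter. Let $t^\circ$ be the first date of the block containing $t$. Then $\sum W_t^2\|G_t-G_{t^\circ}\|=o_p(T)$.*

*Proof.* Let $g_t$ be $n^{-1}$ times the sum of the $W_j$ over the block containing $t$, so that $\mathrm Eg_t\lesssim\ell/n$. By Lemma 3(a) and (A.1), $\|G_t-G_{t^\circ}\|\le O_p(1)\min(1,g_t)$, with a factor that does not depend on $t$. Hölder's inequality gives $\mathrm E\{W_t^2\min(1,g_t)\}\lesssim(\ell/n)^{\delta/(2+\delta)}$, which tends to zero uniformly in $t$. ∎
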